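# Per-Input Test-Time Privacy in Polynomial Time for Any Architecture with a Log-Concave Weight Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a provider publish the weights of a classifier while withholding what it predicted on $k$ protected inputs? Flattening the outputs is not enough, since the remaining weights may reveal the old predictions. We give a defense with a guarantee against computationally unbounded adversaries. It assumes that the adversary's uncertainty about the weights is a known log-concave distribution whose Gaussian tilts can be sampled. It assumes nothing about the architecture or the protected inputs, and it uses the network only through forward passes.

With polynomially many operations and samples, the defense releases weights that move the adversary's belief about each protected prediction by at most $\varepsilon$ in root mean square. Its cost is the expected squared change in the weights. Up to an arbitrarily small additive term, this cost is within a factor $\tilde O(\varepsilon^{-2})$ of that of the best perfectly private defense for the same instance, however slow. For $K$ classes and a strongly log-concave prior with variance parameter $\lambda$, the cost is also $O(kK\lambda)$, regardless of $\varepsilon$ and the number of weights. Protecting each prediction separately is a necessary restriction: a black-box defense that always hides them jointly needs $2^{\Omega(k)}$ forward passes, or loses a factor linear in the number of weights.

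## 1 Introduction

Suppose that a clinic plans to publish a skin-lesion classifier, and several people ask that its verdicts on their photographs be withheld. The photographs are public, and an insurer will be able to download the weights and compute anything it likes from them. Ashiq, Triantafillou, Tseng and Chrysos (2025) introduced this problem as *test-time privacy* (TTP). They finetune the classifier until its outputs on the protected inputs are nearly uniform, and they bound the resulting loss of utility.

Their guarantees describe what the edited model outputs. They do not limit what can be inferred from it. For example, let the adversary regard two weights $w_1,w_2$ as standard Gaussians with correlation $0.99$, and let the protected logit be $w_1$. The nearest model with a uniform output sets $w_1=0$. The sign of $w_2$ still gives the old prediction with probability above $0.95$.

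For a nonlinear network, the directions that carry such information depend on the weights themselves. Choosing directions by inspecting the weights can therefore open a new leak. Adding noise to every weight avoids this difficulty, but its cost grows with the size of the model. The optimal edit solves a transport problem among as many as $K^k$ high-dimensional distributions. This leads to the following question:

> *Can an efficient provider provably hide the predictions of an arbitrary network, at a cost close to the best possible?*

We show that it can, when each prediction is protected separately and the adversary's prior is known, log-concave and samplable in the sense of Asm. 4.2. The provider rebuilds the model from many weak, noisy linear measurements of the weights. Before each measurement, it simulates the adversary's current belief and leaves out the directions that would reveal a protected prediction. With cost measured by squared distance between weights, we obtain:

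- A polynomial-time, $\varepsilon$-private defense for every architecture and every protected set. Its cost is $\tilde O(\varepsilon^{-2})$ times the optimal cost of perfect privacy, plus a slack chosen by the provider (Thm. 4.4).
- The same guarantee for priors that are not log-concave, provided their negative curvature times a known bound on the optimal cost is at most $\varepsilon^2/4$ (Thm. 4.4).
- For strongly log-concave priors, a cost bound independent of $\varepsilon$ and the model size. For binary labels and $k$ at most the number of weights, it is optimal in the worst case up to a constant (Cor. 4.5).
- An exponential lower bound on the forward passes needed by black-box defenses that hide the predictions jointly at a comparable cost (Thm. 4.6).

## 2 Related Work

**Test-Time Privacy**: Ashiq et al. (2025) bound the distance of the edited outputs from uniform. They also certify that a noisy Newton step is indistinguishable from the minimizer of their objective. We keep their goal of leaving an open-weight adversary uncertain, but impose it on the adversary's posterior.

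**Privacy Against Inference**: Hiding a secret that is correlated with useful data requires assumptions about the adversary's knowledge (Dwork and Naor, 2010; Kifer and Machanavajjhala, 2014). For a known distribution on a finite alphabet, optimal mechanisms can be found by convex programs that grow with the alphabet (Calmon and Fawaz, 2012; Wang et al., 2017; Rassouli and Gündüz, 2021). For squared error and exact independence, the optimum is a Wasserstein barycenter, as in fair regression (Chzhen et al., 2020).

Scalable methods give other kinds of guarantees. Adversarial training is evaluated against learned attacks (Tripathy et al., 2017), and LEACE defeats linear attacks (Belrose et al., 2023). PAC privacy calibrates additive noise by black-box simulation (Xiao and Devadas, 2023; Zhu et al., 2026). We share its use of simulation, but choose directions adaptively and compete with all mechanisms.

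**Algorithmic Transport**: The closest algorithmic result is due to Beigi et al. (2025). They transport between a standard Gaussian on $\mathbb R^p$ and its restriction to a set of measure $\rho$, at cost $O(\log(1/\rho))$ and in expected time $\mathrm{poly}(p/\rho)$. Applied to the set of weights that give the protected predictions, this yields perfect privacy at cost $O(k\log K)$. However, $\rho$ can be exponentially small in $k$, and this cost can far exceed the optimum of the instance. By asking for per-input privacy, we obtain time polynomial in $k$, compete with the instance optimum, and cover all log-concave priors.

**Stochastic Localization**: Revealing a vector through weak Gaussian measurements is the Bayesian form of Eldan's (2013) localization process; see El Alaoui and Montanari (2022) and Alberts et al. (2025). The idea of projecting out directions to preserve constraints appears in Klartag (2018) and Eldan et al. (2022). Our $O(kK\lambda)$ bound is an algorithmic version of that idea. The main new step is to charge the omitted directions, at every scale, to the cost of an unknown optimal defense.

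## 3 Approaches and Algorithms

**Notation**: A classifier $f_w$ has weights $w\in\mathbb R^p$ and $K\ge2$ classes. The forget set $\mathcal D_f=(x_1,\dots,x_k)$ lists the protected inputs. Let $Y_i=Y_i(w)\in[K]$ be the class predicted on $x_i$, and let $Y=(Y_1,\dots,Y_k)$. We assume only that $w\mapsto Y(w)$ is measurable. One *evaluation* of this map takes $k$ forward passes.

The weights have a prior $\mu$ with a density and a finite second moment. It is their law given everything the adversary knows before the release (Appx. A). We write $\mathbf I$ for the identity, $\Pi_U$ for the orthogonal projector onto a subspace $U$, and $I(\cdot\,;\cdot)$ for mutual information in nats. The symbol $\xi$ denotes a fresh standard Gaussian vector.

### 3.1 The Exact Defense

A *defense* is a randomized map from $w$ to released weights $\hat w$. Its *cost* is $\mathbb E\|\hat w-w\|^2$.

If a loss has a $\beta$-Lipschitz gradient and is stationary at $w$, its expected increase is at most $\beta/2$ times the cost. A cost given by any positive definite quadratic form reduces to ours by a linear change of variables, which preserves log-concavity.

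**Definition 3.1 (Optimal cost).** $\mathrm{OPT}$ is the infimum of the cost over all defenses for which $\hat w$ is independent of $Y$.

These defenses may use unlimited time and the full description of the network. From an efficient defense we ask for the following.

**Definition 3.2 (Per-input privacy).** Let $\pi_i$ be the prior law of $Y_i$, viewed as a vector in $\mathbb R^K$. A defense is *$\varepsilon$-private* if, for every $i\in[k]$,
$$\mathbb E\,\big\|\Pr(Y_i=\cdot\mid\hat w)-\pi_i\big\|^2\le\varepsilon^2 .$$

By Cauchy–Schwarz, every attack $g$ then satisfies
$$\Pr(g(\hat w)=Y_i)\le\max_c\pi_i(c)+\varepsilon. \tag{1}$$
If $\pi_i$ is uniform, the adversary's posterior has expected confidence distance at most $\varepsilon$ in the metric of Ashiq et al.

### 3.2 The Measurement Defense

The provider maintains a vector $a$ and a matrix $\Lambda$, both initially zero. It touches the true weights through only one operation. For a matrix $P\succeq0$, the operation $\mathrm{Measure}(P)$ is
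$$z\gets P^{1/2}w+\xi,\qquad a\gets a+P^{1/2}z,\qquad\Lambda\gets\Lambda+P .$$
An observer of all the measurements has the posterior
$$\mu_{a,\Lambda}(dw)\ \propto\ \exp\!\big(\langle a,w\rangle-\tfrac12w^\top\Lambda w\big)\,\mu(dw).$$
The provider chooses each $P$ using samples from this posterior, so the choice itself reveals nothing further.

To first order, a weak measurement affects the belief about $Y_i$ only through the covariances between the weights and the indicators of $Y_i$. The provider estimates these covariances and avoids a subspace that nearly contains them.

The algorithm works at scales $s_j=2^{-j}s_0$. At scale $s_j$, a projector $\Pi_j$ marks the active directions, in which the posterior variance is at most $s_j$. Directions that are avoided too often are retired.

The inputs are $\varepsilon\in(0,1]$, a curvature parameter $\kappa$ (Asm. 4.1), a scale $s_0>0$ with $|\kappa|s_0\le1$, and a slack $\delta\in(0,s_0]$. Set
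$$\tau=\kappa+\frac1{s_0},\qquad J=\Big\lceil\log_2\frac{16kKs_0}{\delta}\Big\rceil,\qquad L=J+\lceil\log_2p\rceil,$$
$$\eta_j=\begin{cases}\varepsilon^2/(64J),&j<J,\\ \varepsilon^2/(64L),&j\ge J,\end{cases}\qquad n_j=\Big\lceil\frac{4p}{\eta_j}\Big\rceil,\qquad h_j=\frac2{n_j},\qquad M_j=\Big\lceil\frac{C_0\,pK^2L}{\eta_j}\Big\rceil,$$
where $C_0\ge4$ is a sufficiently large absolute constant.

**Algorithm 1: Release by screened measurements**

1. Set $\Pi_0=\mathbf I$ and call $\mathrm{Measure}(\tau\mathbf I)$.
2. For each level $j=0,\dots,L-1$, set $D=0$ and perform $n_j$ rounds of (a)–(c).
   - **(a) Simulate.** Draw $2M_j$ independent samples $w_m,w'_m$ from $\mu_{a,\Lambda}$. For all $i\in[k]$ and $c\in[K]$, compute
     $$\tilde q_{ic}=\frac1{M_j}\sum_m\mathbf 1[Y_i(w_m)=c],\qquad \tilde b_{ic}=\frac1{M_j}\sum_m\mathbf 1[Y_i(w_m)=c]\,\frac{\Pi_j(w_m-w'_m)}{\sqrt{s_j}},$$
     and let $g_{ic}=\tilde b_{ic}/\sqrt{\tilde q_{ic}+1/K}$.
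   - **(b) Screen.** Start from $U=\{0\}$. While some $g_{ic}$ has squared distance greater than $\eta_j$ from $U$, replace $U$ by the span of $U$ and that vector.
   - **(c) Measure.** Let $Q=\Pi_j-\Pi_U$. Call $\mathrm{Measure}(h_jQ/s_j)$ and set $D\gets D+h_jQ$.

   After these rounds, let $\Pi_{j+1}$ project onto the eigenspaces of $D$ with eigenvalue at least $1$.
3. Return a fresh sample $\hat w\sim\mu_{a,\Lambda}$.

## 4 Theoretical Analysis

We first bound the privacy and cost of Alg. 1 in terms of what isotropic noise would leak. We then compare that leakage with $\mathrm{OPT}$. Both of our assumptions concern the prior.

**Assumption 4.1.** The function $\mu(w)e^{-\kappa\|w\|^2/2}$ is log-concave, for a known $\kappa\in\mathbb R$.

**Assumption 4.2.** The provider can sample from the distributions $\mu_{a,\Lambda}$ that arise in Alg. 1.

**Discussion**: The case $\kappa=0$ consists of all log-concave priors. It includes Gaussians with any covariance, uniform laws on convex bodies, and Gibbs distributions of convex losses. The case $\kappa=-1/\lambda$ is strong log-concavity with variance parameter $\lambda$. The case $\kappa>0$ includes $\mu\propto e^{-\mathcal L}$ for nonconvex $\mathcal L$ with a $\kappa$-Lipschitz gradient.

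In every case, the distributions sampled by Alg. 1 are strongly log-concave. For Gaussian $\mu$, exact sampling is linear algebra. For other priors, polynomial-time approximate samplers are available under standard conditions (Lovász and Vempala, 2007). We assume exact samples and count calls to the sampler. We also work with real arithmetic and exact eigendecompositions.

Define
$$\mathcal I(s)=I\big(Y;\,w+\sqrt s\,\xi\big),\qquad\mathcal I(\infty)=0 .$$

**Proposition 4.3.** *Under Asms. 4.1 and 4.2, Alg. 1 uses $O(p^2K^2L^4/\varepsilon^4)$ samples and evaluations, and $\mathrm{poly}(p,k,K,L,1/\varepsilon)$ other operations. Its output has law $\mu$ and satisfies, for every $i$,*
$$\mathbb E\big\|\Pr(Y_i=\cdot\mid\hat w)-\pi_i\big\|^2\le\mathcal I(1/\tau)+\frac{\varepsilon^2}2, \tag{2}$$
$$\mathbb E\|\hat w-w\|^2\le\min\Big\{\frac{4096\,J}{\varepsilon^2}\sum_{j<J}s_j\,\mathcal I(s_j/5),\ \ 8kKs_0\Big\}+\delta. \tag{3}$$

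*Proof Sketch*: The posterior of $Y_i$ is a martingale, and screening keeps its increments small. If many directions must be screened, then knowing $Y$ would shift the posterior mean of the weights substantially. An unscreened measurement would then reveal much about $Y$. But the whole history, together with that measurement, is no more informative than $w+\sqrt{s_j/5}\,\xi$. The full proof is in Appx. B.2.

A cheap perfectly private defense forces $\mathcal I$ to be small at every scale. This gives the main result.

**Theorem 4.4.** *Suppose Asms. 4.1 and 4.2 hold with $\kappa\ge0$. Let $\varepsilon\in(0,1]$, and let $R>0$ be a known upper bound on $\mathrm{OPT}$ with $\kappa R\le\varepsilon^2/4$. For a log-concave prior, $\kappa=0$ and $R=\operatorname{tr}\operatorname{Cov}(\mu)$ always qualify.*

*For any $\delta\in(0,R]$, run Alg. 1 with $s_0=4R/\varepsilon^2$. For every architecture and every forget set, the defense is $\varepsilon$-private and*
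$$\mathbb E\|\hat w-w\|^2\le\frac{C\,J^2}{\varepsilon^2}\,\mathrm{OPT}+\delta,\qquad J=\Big\lceil\log_2\frac{64kKR}{\varepsilon^2\delta}\Big\rceil,$$
*where $C=10240$. It uses $\mathrm{poly}(p,k,K,1/\varepsilon,\log(R/\delta))$ operations, samples and forward passes.*

*Proof Sketch*: We show that $\mathcal I(s)\le\mathrm{OPT}/(2s)$ and substitute into Prop. 4.3; see Appx. B.3.

**Discussion**: We have not optimized the constant. If $\mathrm{OPT}$ is known within a factor of two, then $\delta=R$ gives the ratio $O(\varepsilon^{-2}\log^2(kK/\varepsilon))$, which does not involve $p$. In contrast, isotropic noise pays $\Omega(p)$ to hide the sign of one standard Gaussian weight, although $\mathrm{OPT}\le1$ for that instance.

The benchmark tolerates a little leakage. If we know only that some defense with $I(Y;\hat w)\le\varepsilon^2/4$ costs at most $R$, the conclusions hold with $2R$ in place of $\mathrm{OPT}$.

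The privacy bound also holds if all the measurements are published. An auditor who trusts that they were generated honestly can then sample from $\mu_{a,\Lambda}$ and estimate the posterior of the best possible attack.

When the prior is strongly log-concave, the initial measurement is unnecessary. The cost then stays bounded as $\varepsilon\to0$.

**Corollary 4.5.** *Suppose Asms. 4.1 and 4.2 hold with $\kappa=-1/\lambda$. For $\varepsilon\in(0,1]$ and $\delta\in(0,\lambda]$, Alg. 1 with $s_0=\lambda$ is $\varepsilon$-private and has cost at most*
$$\min\big\{8kK\lambda,\ CJ^2\varepsilon^{-2}\,\mathrm{OPT}\big\}+\delta,\qquad J=\lceil\log_2(16kK\lambda/\delta)\rceil .$$
*For $K=2$ and $k\le p$, there is such an instance on which every $\tfrac14$-private defense costs at least $k\lambda/512$.*

The proof is in Appx. B.4.

**Discussion**: Consider logits $\Phi(Wx)$, where $\Phi$ is a public $G$-Lipschitz network of any depth and the first layer $W$ has a prior with $\kappa=-1$. Suppose fresh inputs $x\in\mathbb R^d$ satisfy $\mathbb E\,xx^\top\preceq\mathbf I/d$. Then the mean squared change in the logits is at most $G^2(8kK+\delta)/d$, for every width and every $\varepsilon$.

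Thm. 4.4 compares a per-input guarantee with the cost of a joint one. The next result shows that a defense using only forward passes cannot close this gap efficiently.

**Theorem 4.6.** *Let $p,k\ge2$, $K=2$ and $\mu=N(0,\mathbf I)$. Consider a defense that receives $w$ and accesses the classifier only through at most $2^{k/2}/8$ evaluations. Suppose that, for every label map with $\mathrm{OPT}\le2$, the law of $(Y,\hat w)$ is within total variation distance $1/8$ of the product of its marginals. Then its cost on one such map is at least $(p-1)/1400$.*

*Proof Sketch*: The $k$ labels form a randomized encoding of the sign of one unknown weight. Until two evaluations collide, the defense cannot tell which weight is encoded. It must therefore damage a constant fraction of all the weights. See Appx. B.5.

## 5 Discussion

Under a known log-concave prior with a posterior sampler, per-input test-time privacy can be enforced in polynomial time against unbounded adversaries. The guarantee uses no property of the architecture, and the cost tracks the optimum of the instance. The proofs treat the $Y_i$ as arbitrary finite-valued functions. Further secrets computed from $Y$, such as pairs of predictions, can therefore be added to the list without changing $\mathrm{OPT}$.

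There are several limitations. An adversary whose knowledge is not reflected in $\mu$ is not covered. Near-optimality concerns quadratic costs in the weights, which need not track the accuracy of a nonlinear network. The running time is too large for direct use on modern networks, and we report no experiments. Finally, we do not know whether the factor $\varepsilon^{-2}$ is necessary for efficient defenses.

## References

- T. Alberts, Y. Xu and Q. Ye. Joint stochastic localization and applications. arXiv:2505.13410, 2025.
- M. H. Ashiq, P. Triantafillou, H. Y. Tseng and G. G. Chrysos. Inducing uncertainty on open-weight models for test-time privacy in image recognition. arXiv:2509.11625, 2025.
- S. Beigi, O. Etesami, M. Mahmoody and A. Najafi. New algorithmic directions in optimal transport and applications for product spaces. *ISAAC*, 2025. arXiv:2509.21502.
- N. Belrose, D. Schneider-Joseph, S. Ravfogel, R. Cotterell, E. Raff and S. Biderman. LEACE: Perfect linear concept erasure in closed form. *NeurIPS*, 2023.
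- S. Bobkov, N. Gozlan, C. Roberto and P.-M. Samson. Bounds on the deficit in the logarithmic Sobolev inequality. *J. Funct. Anal.*, 2014.
- H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976.
- F. P. Calmon and N. Fawaz. Privacy against statistical inference. *Allerton*, 2012.
- E. Chzhen, C. Denis, M. Hebiri, L. Oneto and M. Pontil. Fair regression with Wasserstein barycenters. *NeurIPS*, 2020.
- R. DeVore, G. Petrova and P. Wojtaszczyk. Greedy algorithms for reduced bases in Banach spaces. *Constr. Approx.*, 2013.
- C. Dwork and M. Naor. On the difficulties of disclosure prevention in statistical databases or the case for differential privacy. *J. Privacy and Confidentiality*, 2010.
- A. El Alaoui and A. Montanari. An information-theoretic view of stochastic localization. *IEEE Trans. Inf. Theory*, 2022.
- R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.*, 2013.
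- R. Eldan, F. Koehler and O. Zeitouni. A spectral condition for spectral gap: fast mixing in high-temperature Ising models. *Probab. Theory Relat. Fields*, 2022.
- D. Kifer and A. Machanavajjhala. Pufferfish: A framework for mathematical privacy definitions. *ACM Trans. Database Syst.*, 2014.
- B. Klartag. Eldan's stochastic localization and tubular neighborhoods of complex-analytic sets. *J. Geom. Anal.*, 2018.
- L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Struct. Algorithms*, 2007.
- A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 1973.
- B. Rassouli and D. Gündüz. On perfect privacy. *IEEE J. Sel. Areas Inf. Theory*, 2021.
- A. Tripathy, Y. Wang and P. Ishwar. Privacy-preserving adversarial networks. MERL report TR2017-194, 2017.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
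- H. Wang, L. Vo, F. P. Calmon, M. Médard, K. R. Duffy and M. Varia. Privacy with estimation guarantees. arXiv:1710.00447, 2017.
- H. Xiao and S. Devadas. PAC privacy: Automatic privacy measurement and control of data processing. *CRYPTO*, 2023.
- X. Zhu, M. Sridhar and S. Devadas. Private prediction via PAC privacy. arXiv:2601.14033, 2026.

# Appendix

## A The Threat Model as a Security Game

**Actors and Assets**: The provider holds the weights $w$. The adversary knows the architecture, the forget set and the defense, and it may hold data of its own.

**Assumptions**: Given all of the adversary's information, $w$ has law $\mu$. The provider knows $\mu$ and keeps its random coins private. Since $\mu$ is conditional on $\mathcal D_f$, the protected inputs may be training examples, test examples or corrupted inputs.

**Game**: The provider publishes $\hat w$. For a fixed index $i$, the adversary guesses the original prediction $Y_i(w)$, using unlimited computation.

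**Win Conditions**: The adversary wins if its success probability exceeds that of its best prior guess by more than $\varepsilon$. By (1), an $\varepsilon$-private defense prevents this for every $i$.

## B Proofs

### B.1 Helpful Lemmas

Call a random vector $u$ *1-subgaussian* if $\mathbb Ee^{\langle x,u-\mathbb Eu\rangle}\le e^{\|x\|^2/2}$ for all $x$. This implies $\operatorname{Cov}(u)\preceq\mathbf I$.

**Lemma B.1.** *Consider a fixed number of calls to $\mathrm{Measure}$, with each matrix chosen from earlier observations and independent auxiliary randomness. Let $\mathcal F$ be the history of observations and auxiliary randomness.*

1. *The law of $w$ given $\mathcal F$ is $\mu_{a,\Lambda}$.*
2. *If $\Lambda\preceq\mathbf I/s$ almost surely, then $I(Y;\mathcal F)\le\mathcal I(s)$.*

*Proof.* Given the past, the likelihood of an observation $z$ is proportional, as a function of $w$, to $\exp(\langle P^{1/2}z,w\rangle-\frac12w^\top Pw)$. The auxiliary randomness contributes no factor depending on $w$. Bayes' rule gives part 1.

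For part 2, append the call $\mathrm{Measure}(\mathbf I/s-\Lambda)$. Now $\Lambda=\mathbf I/s$, so the posterior depends on the extended history only through the final vector $a$. Hence $I(Y;\mathcal F)\le I(Y;a)$.

Write $a=w/s+\zeta$, where $\zeta=\sum_tP_t^{1/2}\xi_t$. For fixed $x$, each factor $\exp(\langle x,P_t^{1/2}\xi_t\rangle-\frac12x^\top P_tx)$ has mean one given $w$ and everything preceding $\xi_t$. Since $\sum_tP_t=\mathbf I/s$, multiplying these factors gives
$$\mathbb E[e^{\langle x,\zeta\rangle}\mid w]=e^{\|x\|^2/(2s)}.$$
So $sa$ equals $w$ plus independent $N(0,s\mathbf I)$ noise, and $I(Y;a)=\mathcal I(s)$. ∎

**Lemma B.2.** *Suppose Asm. 4.1 holds and $\Lambda\succeq\kappa\mathbf I+\Pi/s$ for an orthogonal projector $\Pi$. Then $u=\Pi w/\sqrt s$ is 1-subgaussian under $\mu_{a,\Lambda}$.*

*Proof.* The density of $\mu_{a,\Lambda}$ is $e^{-\|\Pi w\|^2/(2s)}$ times a log-concave function. Marginals of log-concave functions are log-concave (Prékopa, 1973). Thus, on the range of $\Pi$, the density of $u$ is $e^{-\|u\|^2/2}$ times a log-concave function. The same is true of every exponential tilt of this density.

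Every density of this form has covariance at most $\mathbf I$ (Brascamp and Lieb, 1976). So the Hessian of $x\mapsto\ln\mathbb Ee^{\langle x,u-\mathbb Eu\rangle}$ is at most $\mathbf I$ everywhere. This function and its gradient vanish at zero, which proves the claim. ∎

The next lemma is a form of the reversed transport-entropy inequality; see Bobkov et al. (2014).

**Lemma B.3.** *Every defense satisfies $\mathcal I(s)\le I(Y;\hat w)+\mathbb E\|\hat w-w\|^2/(2s)$. In particular, $\mathcal I(s)\le\mathrm{OPT}/(2s)$.*

*Proof.* Let $X=w+\sqrt s\,\xi$. The chain rule and data processing give $I(Y;X)\le I(Y;\hat w)+I(w;X\mid\hat w)$. Mutual information is at most the average divergence from any fixed reference law. Conditionally on $\hat w$, take the reference $N(\hat w,s\mathbf I)$. Then
$$I(w;X\mid\hat w)\le\mathbb E\,\mathrm{KL}\big(N(w,s\mathbf I)\,\|\,N(\hat w,s\mathbf I)\big)=\frac{\mathbb E\|w-\hat w\|^2}{2s}.\qquad∎$$

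**Lemma B.4.** *Let $v\in\mathbb R^p$ be centered and 1-subgaussian. Let $\phi\in\mathbb R^K$ be a one-hot random vector with mean $q$, jointly distributed with $v$. If $z=\sqrt h\,v+\xi$ and $0<h\le1/(2p)$, then*
$$\mathbb E\big\|\mathbb E[\phi\mid z]-q\big\|^2\le\frac43\Big(h\sum_c\|\mathbb E[\phi_cv]\|^2+2ph^2\Big).$$

*Proof.* Let $\gamma=N(0,\mathbf I)$ and $\ell(z,v)=\exp(\sqrt h\langle z,v\rangle-h\|v\|^2/2)$. The density of $z$ relative to $\gamma$ is $\rho(z)=\mathbb E_v\,\ell(z,v)$. Jensen's inequality gives $\rho\ge e^{-hp/2}\ge3/4$.

Put $\bar\phi=\phi-q$, and let $(v',\bar\phi')$ be an independent copy of $(v,\bar\phi)$. Since $\int\ell(z,v)\ell(z,v')\,d\gamma(z)=e^{h\langle v,v'\rangle}$,
$$\mathbb E\big\|\mathbb E[\bar\phi\mid z]\big\|^2=\int\frac{\|\mathbb E[\bar\phi\,\ell(z,v)]\|^2}{\rho(z)}\,d\gamma(z)\le\frac43\,\mathbb E\big[\langle\bar\phi,\bar\phi'\rangle e^{h\langle v,v'\rangle}\big].$$

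Expand $e^t=1+t+(e^t-1-t)$ at $t=h\langle v,v'\rangle$. The constant term contributes zero. The linear term contributes $h\sum_c\|\mathbb E[\phi_cv]\|^2$. The remainder is nonnegative and $|\langle\bar\phi,\bar\phi'\rangle|\le2$, so it contributes at most $2(\mathbb Ee^{h\langle v,v'\rangle}-1)$.

Applying subgaussianity twice gives
$$\mathbb Ee^{h\langle v,v'\rangle}\le\mathbb Ee^{h^2\|v\|^2/2}=\mathbb Ee^{h\langle v,\xi\rangle}\le\mathbb Ee^{h^2\|\xi\|^2/2}=(1-h^2)^{-p/2}.$$
Because $ph^2\le1/4$, the last expression is at most $e^{2ph^2/3}\le1+ph^2$. ∎

The last lemma is a volume argument of the kind used for greedy reduced bases (DeVore et al., 2013).

**Lemma B.5.** *Let $F\succeq0$ and $\eta>0$. Suppose each of $g_1,\dots,g_n$ has squared distance greater than $\eta$ from the span of its predecessors, and satisfies $g_lg_l^\top\preceq2F+\frac\eta2\mathbf I$. Then $n\le4\operatorname{tr}F/\eta$.*

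*Proof.* Assume $n\ge1$, and work in an orthonormal basis of the span of the vectors. Let $G$ be the compression of $2F+\frac\eta2\mathbf I$ to this span. Let $B$ be the square matrix with columns $g_l$.

The columns of $G^{-1/2}B$ have norm at most one. Gram–Schmidt, Hadamard's inequality and the AM–GM inequality therefore give
$$\eta^n<\det(B)^2\le\det G\le\Big(\frac{2\operatorname{tr}F}n+\frac\eta2\Big)^n.$$
Take $n$th roots and rearrange. ∎

### B.2 Proof of Proposition 4.3

The simulated weights are functions of $(a,\Lambda)$ and fresh randomness, so Lemma B.1 applies throughout. The number of evaluations is $\sum_jn_jM_j=O(p^2K^2L^4/\varepsilon^4)$, and the number of samples is twice this plus one. Each screening loop adds at most $\min\{p,kK\}$ vectors. This gives the bounds on resources.

**Step 1: Bounds on $\Lambda$.** We claim that, from the moment $\Pi_j$ is defined,
$$\Lambda\succeq\kappa\mathbf I+\Pi_j/s_j. \tag{4}$$
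For $j=0$, this holds after the initial measurement by the choice of $\tau$.

In level $j$, each $U$ lies in the range of $\Pi_j$. So each $Q$ is a projector and $0\preceq D\preceq2\Pi_j$. At the end of the level, $\Pi_{j+1}\preceq\Pi_j$ and $\Pi_{j+1}\preceq D$. Hence
$$\Lambda\succeq\kappa\mathbf I+(\Pi_j+D)/s_j\succeq\kappa\mathbf I+\Pi_{j+1}/s_{j+1}.$$
Since $\Lambda$ only increases, (4) follows for all $j\le L$.

In the other direction, $0\le\tau\le2/s_0$. So throughout level $j$,
$$\Lambda\preceq\Big(\frac2{s_0}+\sum_{l\le j}\frac2{s_l}\Big)\mathbf I=\frac4{s_j}\mathbf I. \tag{5}$$

**Step 2: Accuracy of the simulation.** Fix a round of level $j$ and condition on the history before it. Drop the subscript from $\eta_j,h_j,M_j$. By (4) and Lemma B.2, the vector $u=\Pi_jw/\sqrt{s_j}$ is 1-subgaussian under the current posterior. With respect to that posterior, define
$$q_{ic}=\Pr(Y_i=c),\qquad b_{ic}=\mathbb E\big[\mathbf 1[Y_i=c](u-\mathbb Eu)\big].$$
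The estimates $\tilde q_{ic}$ and $\tilde b_{ic}$ are unbiased. With $u'$ an independent copy of $u$, for each $i$ we have
$$\sum_c\mathbb E\|\tilde b_{ic}-b_{ic}\|^2\le\frac{\mathbb E\|u-u'\|^2}M\le\frac{2p}M\le\frac\eta2. \tag{6}$$

Call the round *good* if, for all $i$ and $c$,
$$|\tilde q_{ic}-q_{ic}|\le\frac1K,\qquad\|\tilde b_{ic}-b_{ic}\|^2\le\frac\eta{4K}.$$
Each coordinate of a summand of $\tilde b_{ic}$ is dominated in absolute value by a coordinate of $u-u'$. Its subgaussian norm is therefore bounded by an absolute constant. The indicators defining $\tilde q_{ic}$ have the same property.

An average of $M$ independent such variables deviates from its mean by more than $t$ with probability at most $2e^{-c_1Mt^2}$, for an absolute constant $c_1>0$ (Vershynin, 2018, Thm. 2.6.2 and Lemma 2.6.8). Apply this with $t^2=\eta/(4pK^2)$ to all $kK(p+1)$ averages. Since $2^L\ge16pkK$, a large enough $C_0$ gives
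$$\Pr(\text{the round is not good})\le2kK(p+1)e^{-c_1C_0L/4}\le2^{-L}. \tag{7}$$

**Step 3: Privacy.** When screening stops, $\|Qg_{ic}\|^2\le\eta$ for all $i,c$. Thus
$$\sum_c\|Q\tilde b_{ic}\|^2\le\eta\sum_c(\tilde q_{ic}+1/K)=2\eta .$$
Together with (6), this gives $\mathbb E\sum_c\|Qb_{ic}\|^2\le4\eta+\eta=5\eta$.

Now condition also on the simulated weights. This fixes $Q$ and leaves the posterior of $w$ unchanged. Up to a known shift, the observation is $\sqrt h\,v+\xi$ with $v=Q(u-\mathbb Eu)$. Apply Lemma B.4 to the one-hot encoding of $Y_i$, and average over the simulation. Since $2ph\le\eta$, the expected squared change in the posterior of $Y_i$ during this round is at most
$$\tfrac43(5\eta h+\eta h)=8\eta h .$$
Summing over all rounds gives at most $16\sum_j\eta_j\le\varepsilon^2/2$.

For the initial measurement, note that a vector $x$ whose entries sum to zero satisfies $\|x\|_2^2\le\frac12\|x\|_1^2$. Pinsker's inequality then bounds the expected squared change in the posterior of $Y_i$ by $\mathcal I(1/\tau)$.

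The posteriors form a martingale, so their increments are orthogonal. For the final history $\mathcal F$ we obtain
$$\mathbb E\big\|\Pr(Y_i=\cdot\mid\mathcal F)-\pi_i\big\|^2\le\mathcal I(1/\tau)+\varepsilon^2/2 .$$
Given $\mathcal F$, the release is independent of $w$. Jensen's inequality now gives (2).

**Step 4: The number of screened directions.** Return to the round fixed in Step 2. Under the current posterior, let
$$m(Y)=\mathbb E[u\mid Y]-\mathbb Eu,\qquad F=\mathbb E\,m(Y)m(Y)^\top .$$
The algorithm never computes $F$. Since $b_{ic}=\mathbb E[\mathbf 1[Y_i=c]\,m(Y)]$, Cauchy–Schwarz gives $b_{ic}b_{ic}^\top\preceq q_{ic}F$.

In a good round, $\tilde q_{ic}+1/K\ge\max\{q_{ic},1/K\}$. Therefore
$$g_{ic}g_{ic}^\top\preceq2F+2K\|\tilde b_{ic}-b_{ic}\|^2\,\mathbf I\preceq2F+\tfrac\eta2\mathbf I .$$
By Lemma B.5, a good round has $\dim U\le4\operatorname{tr}F/\eta$.

To bound $\operatorname{tr}F$, imagine calling $\mathrm{Measure}(\Pi_j/s_j)$ in place of this round. Its observation $z'=u+\xi$ satisfies $\mathbb Ee^{\langle x,z'-\mathbb Ez'\rangle}\le e^{\|x\|^2}$. The variational formula for relative entropy gives, for each value $y$ of $Y$,
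$$\mathrm{KL}\big(\mathrm{Law}(z'\mid Y=y)\,\|\,\mathrm{Law}(z')\big)\ge\sup_x\big(\langle x,m(y)\rangle-\|x\|^2\big)=\tfrac14\|m(y)\|^2 .$$
Average over $y$, and then over the history $\mathcal F'$ preceding the round. By (5), the imagined call leaves $\Lambda\preceq5\mathbf I/s_j$. Lemma B.1 yields
$$\mathbb E\operatorname{tr}F\le4\,I(Y;z'\mid\mathcal F')\le4\,I(Y;\mathcal F',z')\le4\,\mathcal I(s_j/5).$$
With (7), every round of level $j$ therefore satisfies
$$\mathbb E\dim U\le\frac{16\,\mathcal I(s_j/5)}{\eta_j}+p\,2^{-L}. \tag{8}$$

**Step 5: Cost.** Let $d_j=\operatorname{rank}\Pi_j-\operatorname{rank}\Pi_{j+1}$. At the end of level $j$, the positive semidefinite matrix
$$2\Pi_j-D=h_j\sum_{\text{rounds}}\Pi_U$$
has exactly $d_j$ eigenvalues greater than one. Taking its trace gives $d_j\le h_j\sum_{\text{rounds}}\dim U$. Since $h_jn_j=2$, the bound $\dim U\le kK$ and (8) give
$$d_j\le2kK,\qquad\mathbb Ed_j\le\frac{32\,\mathcal I(s_j/5)}{\eta_j}+2p\,2^{-L}. \tag{9}$$

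Given $\mathcal F$, the vectors $w$ and $\hat w$ are independent and have the same law. Thus $\hat w\sim\mu$, and the cost equals $2\,\mathbb E\operatorname{tr}\operatorname{Cov}(w\mid\mathcal F)$.

By (4) and Lemma B.2, the final posterior variance is at most $s_j$ along every unit vector in the range of $\Pi_j$. The orthogonal decomposition $\mathbf I=\sum_{j<L}(\Pi_j-\Pi_{j+1})+\Pi_L$ then gives
$$\mathbb E\|\hat w-w\|^2\le2\sum_{j<L}s_j\,\mathbb Ed_j+2ps_L. \tag{10}$$

Our parameters satisfy $ps_L\le s_J\le\delta/(16kK)\le\delta/32$. Using the first bound of (9) at every level, (10) is at most $8kKs_0+\delta$. Using the second bound for $j<J$ and the first for $j\ge J$, it is at most
$$\frac{4096\,J}{\varepsilon^2}\sum_{j<J}s_j\,\mathcal I(s_j/5)+8kKs_J+10ps_L .$$
The last two terms sum to at most $\delta/2+10\delta/32<\delta$. This proves (3). ∎

### B.3 Proof of Theorem 4.4

Releasing the mean of $\mu$ is perfectly private, so $\mathrm{OPT}\le\operatorname{tr}\operatorname{Cov}(\mu)$. The inputs of Alg. 1 are admissible, because $\kappa s_0=4\kappa R/\varepsilon^2\le1$ and $\delta\le R\le s_0$.

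By Lemma B.3 and $\tau\le2/s_0$,
$$\mathcal I(1/\tau)\le R/s_0=\varepsilon^2/4,\qquad s_j\,\mathcal I(s_j/5)\le\tfrac52\,\mathrm{OPT}.$$
Substituting these into (2) and (3) proves the theorem with $C=4096\cdot\frac52$.

For the variant in the discussion, suppose some defense leaks at most $\varepsilon^2/4$ nats at cost at most $R$. Lemma B.3 then gives $\mathcal I(1/\tau)\le\varepsilon^2/2$ and $s_j\mathcal I(s_j/5)\le R+\frac52R\le\frac52(2R)$. The same substitution applies. ∎

### B.4 Proof of Corollary 4.5

Here $\tau=0$, so (2) gives $\varepsilon$-privacy. The cost bound follows from (3) and Lemma B.3.

For the lower bound, take $\mu=N(0,\lambda\mathbf I)$ and $Y_i=\operatorname{sign}w_i$. Under a $\frac14$-private defense, (1) shows that $\operatorname{sign}\hat w_i\ne\operatorname{sign}w_i$ with probability at least $1/4$. Also $\Pr(|w_i|<\sqrt\lambda/8)\le1/8$. Hence $|\hat w_i-w_i|\ge\sqrt\lambda/8$ with probability at least $1/8$. Summing over $i\le k$ gives a cost of at least $k\lambda/512$. ∎

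### B.5 Proof of Theorem 4.6

**The instances.** Let $N=2^{k-1}$. Divide $\mathbb R$ into $N$ intervals of equal Gaussian measure, and let $c(w)\in[N]$ index the interval containing $w_1$. Let $\sigma(w)=(\operatorname{sign}w_2,\dots,\operatorname{sign}w_p)$, with $\operatorname{sign}0=1$. Choose the following independently and uniformly at random:

- an index $t\in\{2,\dots,p\}$;
- a permutation $\beta_\sigma$ of $[N]$ for each sign pattern $\sigma$;
- a bijection $\psi:\{\pm1\}\times[N]\to[2]^k$.

Define
$$Y(w)=\psi\big(\operatorname{sign}w_t,\ \beta_{\sigma(w)}(c(w))\big).$$
For each fixed choice, $Y$ is uniform given all coordinates other than $w_1$ and $w_t$. Setting these two coordinates to zero is therefore perfectly private, so $\mathrm{OPT}\le2$.

**The index is hidden.** Let $T\le2^{k/2}/8$ bound the number of evaluations. Define an *ideal run* as follows. A query with a new pair $(\sigma,c)$ receives a uniformly random string that has not yet been returned. A repeated pair receives its earlier answer. In this run, $(w,\hat w)$ is independent of $t$.

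In the real run, sample the permutations and $\psi$ lazily. At a new pair, $\beta_\sigma(c)$ is uniform on at least $N-T\ge N/2$ values. So the argument of $\psi$ repeats an earlier argument with probability at most $2T/N$. If it does not, the answer is a uniformly random unused string. The two runs can thus be coupled, with the same $w$ and $t$, to agree except with probability $2T^2/N\le1/16$.

**Many coordinates must move.** For a fixed instance, $\operatorname{sign}w_t$ is a fair coin determined by $Y$. The privacy hypothesis therefore implies
$$\Pr(\operatorname{sign}\hat w_t\ne\operatorname{sign}w_t)\ge3/8 .$$
Since $\Pr(|w_t|<1/16)\le1/16$, the event $|\hat w_t-w_t|\ge1/16$ has probability at least $5/16$ in the real run. It has probability at least $1/4$ in the ideal run.

Let $X\in[0,1]$ be the fraction of indices $l\in\{2,\dots,p\}$ with $|\hat w_l-w_l|\ge1/16$. In the ideal run, $t$ is uniform and independent of $(w,\hat w)$, so $\mathbb EX\ge1/4$. By the coupling, $\mathbb EX\ge3/16$ in the real run. The cost, averaged over the instances, is therefore at least
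$$\frac3{16}\cdot\frac{p-1}{256}\ge\frac{p-1}{1400}.$$
Some instance attains this bound. ∎
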